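# Optimal Sampling Theorems for Finite Unions of Linear Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Signals from a union of $L$ subspaces of $\mathbb R^N$, each of dimension at most $k$, can be sampled with restricted isometry constant $\delta$ using a number of linear measurements that is logarithmic in $L$. We study the least number $m$ of measurements that suffices for every such union when the sampling matrix may depend on the union. We determine $m$ up to universal constants for all $N,k,L$ and $\delta\le1/2$, and up to a factor $1+o(1)$ on both sides of a transition at $L\asymp\delta^{-4}$.

Below the transition, $m\sim\min\{N,\sqrt{Lk(k+1)}\}$ as $L\to\infty$. Above it, as $\delta\to0$,
$$\frac1m\sim\frac1N+\frac{\delta^2}{2k(1+\cosh w)},\qquad \sinh w-w=\frac2k\ln(\delta^4L).$$
Both laws are uniform in $k$ and $N$. We also find the exact asymptotics for every fixed $\delta\in(0,1)$ in large ambient dimension. The lower bounds apply to all matrices.

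**Index Terms**

Unions of subspaces, restricted isometry, sampling theorems, rank reduction, large deviations

## I. INTRODUCTION

### A. Compressed sensing

Compressed sensing [2], [3] acquires a structured signal $x\in\mathbb R^N$ through an observation $y=\Phi x$, where $\Phi$ has $M<N$ rows. Robustness to noise is usually obtained by asking $\Phi$ to nearly preserve lengths on the signal model. A sampling theorem then says how large $M$ has to be.

### B. Unions of linear subspaces

Let $\mathcal A=S_1\cup\dots\cup S_L$, where the $S_j\subset\mathbb R^N$ are subspaces of dimension at most $k\le N$ [1], [4]. We look for matrices with
$$(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2\qquad(x\in\mathcal A).\tag{1}$$

**Definition (optimal number of samples).** The number $m=m(N,k,L,\delta)$ is the least $M$ such that every such union admits a $\Phi\in\mathbb R^{M\times N}$ satisfying (1).

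Blumensath and Davies [1, Theorem 3.3] proved that $m=O(\delta^{-2}(\ln L+k\ln(36/\delta)))$. They also gave a necessary condition for stable sampling. It is logarithmic in $L$, but it stays bounded as $\delta\to0$.

The factor $\ln(36/\delta)$ can be removed (see Dirksen [5]). For small $\delta$, Gaussian singular value estimates [6] and a union bound give
$$m\le(4+o(1))\,\delta^{-2}\big(\sqrt k+\sqrt{2\ln(2L)}\big)^2.\tag{2}$$
For random matrices drawn without knowledge of the model, Nelson and Nguyen [7] found the optimal order for one subspace, and Burr, Gao and Knoll [8] found the optimal constant for one vector. These lower bounds do not apply to matrices adapted to $\mathcal A$.

For adapted maps, the closest work concerns finite sets of points. The lower bounds of Larsen and Nelson [9], [10] and of Alon and Klartag [11] were recently matched, up to a constant factor, by Jain [12].

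### C. Contribution

We find the asymptotic value of $m$, including its leading constant, for subspaces of any dimension. Theorem 2.3 treats small $\delta$ with $\delta^4L\to\infty$, Theorem 2.4 treats fixed $\delta$, and Theorem 2.5 treats $\delta^4L\to0$. Theorem 2.6 gives the order of $m$ with no asymptotic assumption.

The upper bound in Theorem 2.6 can also be deduced from [12]–[14], and we do not claim it as new. The upper bound in Theorem 2.5 is due to Barvinok and Pataki, and the one in Theorem 2.4 is a union bound with known tail estimates. To our knowledge, both halves of Theorem 2.3 and the matching lower bounds for subspaces in the other three theorems are new.

Two non-asymptotic conditions underlie these results.

- The sufficient condition replaces a random projection by a conditional expectation of itself. It borrows the freezing of nearly violated constraints from Lovett and Meka [15], which Jain [12] used for rank reduction. It also borrows the constrained decomposition of a Gaussian measure from Klartag's use [17] of Eldan's localization [16]. Conditional expectations inherit all convex tail bounds, so no constant factor is lost.
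- The necessary condition uses a model with a coordinate part and a random part, as in [9]. We analyse it by the Gaussian smoothing method of PAC-Bayesian theory [18], which avoids the logarithmic loss of a net.

### D. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$. A *frame* is a matrix with orthonormal columns. A GOE matrix is symmetric with independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. The letter $G$ denotes a $k\times k$ GOE matrix. When $\delta^4L>1$ we put
$$\ell=\ln(\delta^4L),\qquad q=k+\ell .$$

Limits are taken along arbitrary sequences of parameters, and parameters that are not mentioned may vary freely. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ lies between positive constants. The positive constants $c,C$ may change from line to line.

### E. Paper overview

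Section II states the sampling theorems. Section III gives the sufficient and the necessary condition on which they rest, and Section IV works out two examples. The proofs are in the appendices.

## II. THE OPTIMAL NUMBER OF SAMPLES

### A. Rank reduction

Call a positive semidefinite matrix $X$ *$\delta$-admissible* if $|x^T(X-I)x|\le\delta\|x\|^2$ on $\mathcal A$. Taking $X=\Phi^T\Phi$ shows that (1) is solvable exactly when there is a $\delta$-admissible matrix of rank at most $M$. The function $m$ is nondecreasing in $N,k,L$ and nonincreasing in $\delta$. It is at least $k$ for $\delta<1$, and it is zero for $\delta\ge1$.

We recall two results on rank reduction.

**Theorem 2.1 (Barvinok [13], Pataki [14]).** If $n$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le n$.

Exact isometry on $\mathcal A$ amounts to at most $Lk(k+1)/2$ equations, so
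$$m\le\min\{N,\sqrt{Lk(k+1)}\}.\tag{3}$$

**Theorem 2.2 (Jain [12, Theorem 1.2]).** For unit vectors $x_1,\dots,x_n\in\mathbb R^{2r}$ there is a positive semidefinite $X$ of rank at most $r$ with $\max_i|x_i^TXx_i-1|\le C\sqrt{\ln(2+n/r^2)/r}$.

Iterating this on nets of the subspaces gives $m\le C\delta^{-2}(k+\ln(2+\delta^4L))$. The nets, the halving step and the iteration each lose a constant factor. Our proofs do not use Theorem 2.2.

### B. The case $\delta^4L\to\infty$

Define $u=u(k,\ell)\ge2\sqrt k$ by
$$\frac12\int_{2\sqrt k}^{u}\sqrt{s^2-4k}\,ds=\ell.\tag{4}$$
The substitution $s=2\sqrt k\cosh(w/2)$ gives the equivalent form
$$u^2=2k(1+\cosh w),\qquad\sinh w-w=2\ell/k .$$
The integrand in (4) lies between $s-2\sqrt k$ and $s$, so
$$2\sqrt q\le u\le2\sqrt k+2\sqrt\ell.\tag{5}$$

Our main result, proved in Appendix III, is the following.

**Theorem 2.3.** If $\delta\to0$ and $\delta^4L\to\infty$, then, uniformly in $1\le k\le N$,
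$$m(N,k,L,\delta)\sim\left(\frac1N+\frac{\delta^2}{u(k,\ell)^2}\right)^{-1}.$$

For fixed $\delta$, expansion and contraction have different costs. For $0\le y<1$ and $x>0$ let
$$J_y(x)=\left|\int_1^x\frac{\sqrt{((t-1-y)^2-4y)_+}}{2t}\,dt\right|.$$
For real $M>k$, let $[x_-,x_+]$ be the interval on which $MJ_{k/M}(x)\le\ell$. Appendix IV shows that exactly one value $M=M_*(k,\ell,\delta)$ gives
$$x_+/x_-=(1+\delta)/(1-\delta),$$
and proves the next theorem.

**Theorem 2.4.** Fix $\delta\in(0,1)$. If $L\to\infty$ and $N/(k+\ln L)\to\infty$, then, uniformly in $k$,
$$m(N,k,L,\delta)\sim M_*(k,\ell,\delta).$$

### C. The case $\delta^4L\to0$

Below the transition, allowing an error $\delta$ saves asymptotically nothing over exact isometry. The proof is in Appendix V.

**Theorem 2.5.** If $L\to\infty$ and $\delta^4L\to0$, then, uniformly in $1\le k\le N$,
$$m(N,k,L,\delta)\sim\min\{N,\sqrt{Lk(k+1)}\}.$$

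### D. Arbitrary parameters

**Theorem 2.6.** For all $1\le k\le N$, $L\ge1$ and $0<\delta\le1/2$, with universal constants,
$$m(N,k,L,\delta)\asymp\min\left\{N,\ k\sqrt L,\ \frac{k+\ln(2+\delta^4L)}{\delta^2}\right\}.$$

Let $\bar m$ be defined like $m$, but with (1) required on $\mathcal A-\mathcal A$. This asks for Lipschitz constants at most $\sqrt{1+\delta}$ for $\Phi$ on $\mathcal A$ and at most $1/\sqrt{1-\delta}$ for its inverse. We obtain the optimal order for the existence statement of [1, Corollary 3.4].

**Corollary 2.7.** In the same range,
$$\bar m\asymp\min\left\{N,\ kL,\ \frac{k+\ln(2+\delta^2L)}{\delta^2}\right\}.$$

Both statements are proved in Appendix VI.

## III. COMPARISON WITH A RANDOM PROJECTION

Let $U$ be a uniformly distributed $N\times k$ frame, and let $P$ project onto the first $M$ coordinates. The matrix
$$T=\frac NM\,U^TPU$$
has mean $I$. It describes the action of a rescaled random projection on a single subspace. Both conditions below are expressed through $T$.

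### A. A sufficient condition

A union bound requires the expected number of failing subspaces to be less than one. The next theorem tolerates many failures and charges about $k^2/M$ extra rows for each. We abbreviate $m(N,k,L,\delta)$ to $m(\delta)$.

**Theorem 3.1.** Let $2\le M\le N-4$ and $\delta,\delta',\eta,\theta>0$. Then
$$m(\delta+2\eta+\theta\delta')\le M+232\left(\frac N{N-M}\right)^2\frac{k^2L\;\mathbb E(\|T-I\|-\delta)_+}{\eta\,\theta M}+m(\delta').$$

The proof is in Appendix I.

### B. A necessary condition

Let
$$p(\delta)=\inf_{s\ge0}\mathbb P(\|sT-I\|>\delta).$$
By the union bound, $M$ samples suffice if $Lp(\delta)<1$. Conversely, adapting the matrix to the model gains only a limited factor in $L$.

**Theorem 3.2.** Let $k\le M<N$, $0<\eta\le\delta$ and $p=p(\delta+2\eta)>0$. If
$$L\ge\frac{300}{p}\left(\frac{\delta N}{\eta}\right)^2\left(1+\frac{\ln(32/p)}k\right),$$
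then $m(N,k,L,\delta)>M$.

The proof is in Appendix II, together with a refinement for large $k$.

## IV. EXAMPLES

### A. Large subspaces

Let $k\to\infty$ and $L\to\infty$ with $\ln L=o(k)$, and let $N\gg k/\delta^2$. Then $m\sim k\sqrt L$ if $\delta^4L\to0$. If $\delta^4L\to\infty$, with $\delta$ either fixed or tending to zero, then
$$m\sim\frac{(1+\sqrt{1-\delta^2})^2}{\delta^2}\,k .$$
For fixed $\delta$ this follows by setting $\ell=0$, which gives $x_\pm=(1\pm\sqrt{k/M})^2$. Thus slightly more than $\delta^{-4}$ subspaces already force as many samples as a Gaussian matrix needs, however large $k$ is.

### B. Rooted sub-trees

The tree model of [1, Section IV-B] has at most $4^k$ subspaces, and the bound given there is of order $k\delta^{-2}\ln(1/\delta)$. Let $k\to\infty$ and $\delta\to0$. Taking $\ell=k\ln4$ gives $w\approx2.333$, so $(12.41+o(1))k/\delta^2$ samples suffice. The constant given by (2) is about $28.4$.

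If $\ln(1/\delta)=o(k)$ and $N\gg k/\delta^2$, Theorem 2.3 also shows that no argument using only the dimension and number of the subspaces can improve the constant $2(1+\cosh w)$.

## V. DISCUSSION AND CONCLUSION

The cost of sampling a finite union has two regimes. For $L\ll\delta^{-4}$ it is decided by counting equations. For $L\gg\delta^{-4}$ it is decided by the extreme eigenvalues of a random projection on one subspace, at failure probability $1/(\delta^4L)$ rather than $1/L$.

We obtain only the order of magnitude when $L$ is bounded, when $\delta^4L\asymp1$, when $\delta$ is fixed and $N=O(k+\ln L)$, and for $\bar m$. Our results concern the worst model with given parameters, and a particular model may need fewer samples. We make no claim about the cost of computing $\Phi$.

## APPENDIX I
## PROOF OF THEOREM 3.1

We reveal most of a Gaussian vector while keeping finitely many conditional expectations small.

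**Lemma I.1.** Let $g$ be a standard Gaussian vector. Let $f_1,\dots,f_L$ be maps into an $r$-dimensional normed space such that each $f_j(g)$ is integrable with mean zero. Let $\delta,\eta>0$ and
$$d>\frac{4r}\eta\sum_j\mathbb E(\|f_j(g)\|-\delta)_+.\tag{6}$$
Then $g$ can be realised on a probability space with a sub-$\sigma$-field $\mathcal F$ such that:

1. given $\mathcal F$, the vector $g$ is Gaussian and its covariance has trace at most $d$;
2. with probability at least $2/3$, $\max_j\|\mathbb E[f_j(g)\mid\mathcal F]\|\le\delta+2\eta$.

*Proof.* First suppose that each $f_j$ is a constant plus a smooth compactly supported function.

*Construction.* Take independent vectors $\xi_t,\xi_t'\sim N(0,I/n)$ for $1\le t\le n$, and let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. We define $\mathcal F_{t-1}$-measurable orthogonal projections $P_t$ recursively. Given $P_1,\dots,P_t$, put
$$a_t=\sum_{s\le t}P_s\xi_s,\qquad\Sigma_t=I-\frac1n\sum_{s\le t}P_s .$$
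Let $y_{j,t}$ and $D_{j,t}$ be the means of $f_j$ and of its derivative under $N(a_t,\Sigma_t)$. Thus $y_{j,0}=0$.

Call $j$ *marked* from the first time that $\|y_{j,t}\|\ge\delta+\eta$. If at most $d/r$ indices are marked at time $t$, let $P_{t+1}$ project onto the intersection of the kernels of $D_{j,t}$ over marked $j$. Otherwise let $P_{t+1}=I$. Every $I-P_t$ has rank at most $d$.

Set
$$g=\sum_{t\le n}\big(P_t\xi_t+(I-P_t)\xi_t'\big).$$
Given all earlier $\xi_s,\xi_s'$, each summand has law $N(0,I/n)$. So $g$ is standard Gaussian, and its law given $\mathcal F_t$ is $N(a_t,\Sigma_t)$. Assertion 1 follows with $\mathcal F=\mathcal F_n$. Moreover, $y_{j,t}=\mathbb E[f_j(g)\mid\mathcal F_t]$ is a martingale.

*Few indices are marked.* The function $(\|\cdot\|-\delta)_+$ is convex. By the inequalities of Doob and Jensen, $j$ is ever marked with probability at most $\eta^{-1}\mathbb E(\|f_j(g)\|-\delta)_+$. By (6) and Markov's inequality, with probability at least $3/4$ no more than $d/r$ indices are ever marked.

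*Marked indices barely move.* In this paragraph constants may depend on everything except $n$. Let $F(a)$ be the mean of $f_j$ under $N(a,\Sigma_t)$. This function is $\mathcal F_{t-1}$-measurable and has uniformly bounded first and second derivatives. We have $y_{j,t}=F(a_{t-1}+P_t\xi_t)$. The conditional means of $F$ and of its derivative at this point, given $\mathcal F_{t-1}$, are $y_{j,t-1}$ and $D_{j,t-1}$. Taylor's formula therefore gives
$$y_{j,t}-y_{j,t-1}=D_{j,t-1}P_t\xi_t+R_{j,t},\qquad\|R_{j,t}\|\le C(\|\xi_t\|^2+1/n).$$
The $R_{j,t}$ are martingale differences, since the other two terms are. Doob's $L^2$ inequality, in an equivalent Euclidean norm, gives
$$\mathbb E\max_t\Big\|\sum_{s\le t}R_{j,s}\Big\|^2=O(1/n).$$
Also $\sum_t\mathbb E\|y_{j,t}-y_{j,t-1}\|^4=O(1/n)$, so the largest step tends to zero in probability.

On the event that at most $d/r$ indices are ever marked, the term $D_{j,t-1}P_t\xi_t$ vanishes after $j$ is marked. Hence, for large $n$, we have $\max_j\|y_{j,n}\|\le\delta+3\eta/2$ with probability at least $0.7$.

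*General maps.* Choose centred maps $\tilde f_j$ of the above kind that still satisfy (6) and have $\sum_j\mathbb E\|f_j(g)-\tilde f_j(g)\|\le\eta/60$. Apply the construction to them. The conditional expectations of $f_j$ and $\tilde f_j$ differ by more than $\eta/2$ for some $j$ with probability at most $1/30$. ∎

*Proof of Theorem 3.1.* Enlarge each $S_j$ to dimension $k$ and choose a frame $U_j$ for it. Let $\Gamma$ be an $M\times N$ standard Gaussian matrix, and let $P_\Gamma$ project onto its row space. Apply Lemma I.1 to
$$f_j(\Gamma)=U_j^T\big(\tfrac NMP_\Gamma-I\big)U_j ,$$
which has the law of $T-I$. Here $r\le k^2$, so any $d>4k^2L\eta^{-1}\mathbb E(\|T-I\|-\delta)_+$ is allowed. With probability at least $2/3$, the matrix
$$X=\tfrac NM\,\mathbb E[P_\Gamma\mid\mathcal F]$$
is $(\delta+2\eta)$-admissible.

We next show that $X$ is close to a matrix of rank $M$. Put $\bar\Gamma=\mathbb E[\Gamma\mid\mathcal F]$ and let $Q$ project onto $\ker\bar\Gamma$. Then $Q$ is $\mathcal F$-measurable, its rank is at least $N-M$, and
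$$\operatorname{tr}(QP_\Gamma)=\|(\Gamma\Gamma^T)^{-1/2}\Gamma Q\|_F^2\le\sigma_{\min}(\Gamma)^{-2}\|\Gamma-\bar\Gamma\|_F^2 .$$
Assertion 1 gives $\mathbb E\|\Gamma-\bar\Gamma\|_F^4\le3d^2$. By [22, Proposition 10.4],
$$\mathbb P\Big(\sigma_{\min}(\Gamma)^{-1}\ge\frac{te\sqrt N}{N-M+1}\Big)\le t^{-(N-M+1)}\qquad(t\ge1),$$
so $\mathbb E\,\sigma_{\min}(\Gamma)^{-4}\le5e^4N^2/(N-M)^4$. Since $\sqrt{15}\,e^2<29$, the Cauchy–Schwarz and Markov inequalities show that
$$\operatorname{tr}(QX)\le\tau:=\frac{58\,dN^2}{M(N-M)^2}$$
with probability at least $1/2$. Fix an outcome for which this holds and $X$ is admissible.

By Ky Fan's principle, the $N-M$ smallest eigenvalues of $X$ sum to at most $\tau$. Splitting the spectrum at $\theta$ gives
$$X=X_1+B,\qquad X_1\succeq0,\quad\operatorname{rank}X_1\le M+\tau/\theta,\quad0\preceq B\preceq\theta I .$$
Let $X'$ be $\delta'$-admissible for the subspaces $B^{1/2}S_j$, with rank at most $m(\delta')$. For $x\in\mathcal A$,
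$$|x^TB^{1/2}(X'-I)B^{1/2}x|\le\delta'x^TBx\le\theta\delta'\|x\|^2 .$$
So $X_1+B^{1/2}X'B^{1/2}$ is $(\delta+2\eta+\theta\delta')$-admissible. Let $d$ decrease to its lower limit. ∎

We record a consequence. For a unit vector $v$ and $t>0$, [23, Lemma 2.2] gives $\mathbb P(|v^TTv-1|>t)\le2e^{-cM\min\{t,t^2\}}$. A $1/4$-net of size $9^k$ and integration yield
$$\mathbb E(\|T-I\|-t)_+\le\frac{C\,9^ke^{-cMt^2}}{Mt}\qquad(0<t\le1).\tag{7}$$

**Lemma I.2.** For all $\delta>0$, $m(\delta)\le C\delta^{-2}(k+\ln(2+\delta^4L))$.

*Proof.* Let $\delta<1$ and $M=\lceil C_1\delta^{-2}(k+\ln(2+\delta^4L))\rceil$. We claim that $m(\delta)\le2M+m(2\delta)$. This is trivial if $N\le2M$. Otherwise apply Theorem 3.1 with $(\delta/2,\,2\delta,\,\delta/8,\,1/8)$ in place of $(\delta,\delta',\eta,\theta)$. By (7), its middle term is at most
$$M\cdot\frac{Ck^29^k\,\delta^4L\,e^{-cM\delta^2}}{(M\delta^2)^3},$$
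which is at most $M$ for a large universal $C_1$. This proves the claim. Iterate it until the error reaches $1$. The resulting sum is at most $C\delta^{-2}\sum_{i\ge0}4^{-i}(k+\ln(2+\delta^4L)+4i\ln2)$. ∎

## APPENDIX II
## PROOF OF THEOREM 3.2

Write $Y=X-I$. If $X$ has rank at most $M$, then $-1$ is an eigenvalue of $Y$ of multiplicity at least $N-M$, so
$$M\ge N-\|Y\|_F^2.\tag{8}$$
If the coordinates are split into $n$ groups and every resulting block of $Y$ has norm at most $\delta$, then
$$\|Y\|\le n\delta,\qquad\|Y\|_F^2\le nN\delta^2.\tag{9}$$

**Lemma II.1.** There is a union of at most $16N^2/k^2$ subspaces of dimension at most $k$ for which every $\delta$-admissible $X$ satisfies
$$\|Y\|\le4\delta N/k,\qquad\|Y\|_F^2\le4\delta^2N^2/k.\tag{10}$$

*Proof.* For $k=1$, use the lines through $e_a$ and $e_a\pm e_b$. They force $|Y_{ab}|\le\delta$. For $k\ge2$, split the coordinates into $n\le4N/k$ groups of size at most $\lfloor k/2\rfloor$, and use the span of each pair of groups. In both cases apply (9). ∎

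Let $\mathcal Y$ be the set of matrices $Y=X-I$ satisfying (10), with $X\succeq0$ of rank at most $M$. We exclude all of $\mathcal Y$ by adding random subspaces. Below, $U$ and $G$ are independent.

**Lemma II.2.** Let $h,\lambda,\eta>0$ and $a,b\in[0,1]$. Suppose that $\mathbb P(h\|G\|>\eta)\le a$ and
$$\mathbb P(\|U^TYU+hG\|\le\delta+\eta)\le b\qquad(Y\in\mathcal Y).$$
Let $n$ be a positive integer with
$$n\big[\lambda(1-a)-\ln(1-b+be^\lambda)\big]>\frac{\delta^2N^2}{kh^2}.\tag{11}$$
Then $m(N,k,L,\delta)>M$ whenever $L\ge n+16N^2/k^2$.

*Proof.* Let $\pi_Y$ be the law of $Y+hZ$, where $Z$ is an $N\times N$ GOE matrix. Its relative entropy with respect to $\pi_0$ is $\|Y\|_F^2/(4h^2)$. For $Y\in\mathcal Y$ this is at most the right side of (11). For every frame $U$, the matrix $U^TZU$ has the law of $G$.

Let $\chi(U,H)$ be the indicator of $\|U^THU\|\le\delta+\eta$, and put $\beta(H)=\mathbb E_U\chi(U,H)$. For independent uniform frames $U_1,\dots,U_n$ define
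$$\Psi(H)=\lambda\sum_j\chi(U_j,H)-n\ln\big(1+(e^\lambda-1)\beta(H)\big).$$
For each $H$ we have $\mathbb Ee^{\Psi(H)}=1$. We may therefore fix the frames so that $\int e^\Psi d\pi_0\le1$. The variational inequality for relative entropy then gives, for every $Y$,
$$\int\Psi\,d\pi_Y\le\|Y\|_F^2/(4h^2).$$

Suppose that some $Y\in\mathcal Y$ has $\|U_j^TYU_j\|\le\delta$ for all $j$. Then $\int\chi(U_j,\cdot)\,d\pi_Y\ge1-a$ and $\int\beta\,d\pi_Y\le b$. By concavity of the logarithm, $\int\Psi\,d\pi_Y$ is at least the left side of (11), a contradiction. So the ranges of the $U_j$, together with the subspaces of Lemma II.1, have no $\delta$-admissible matrix of rank at most $M$. ∎

To estimate $b$, we compare an arbitrary $X$ with a projection.

**Lemma II.3.** Let $k\le M<N$ and $X=\frac NM\operatorname{diag}(\Lambda,0)$, where $\Lambda\succeq0$ is $M\times M$. Let $t_1\ge\dots\ge t_k$ be the eigenvalues of $T$, with orthonormal eigenvectors $v_i$ chosen as functions of $T$. Then
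$$v_i^TU^TXUv_i=t_i\,z_i^T\Lambda z_i,$$
where $(z_1,\dots,z_k)$ is a uniform frame in $\mathbb R^M$ independent of $T$.

*Proof.* The first $M$ rows of $U$ have polar decomposition $\sqrt{M/N}\,VT^{1/2}$. By rotation invariance, $V$ is a uniform frame independent of $T$. Take $z_i=Vv_i$. ∎

Every $X\succeq0$ of rank at most $M$ has this form after a rotation, which does not change the law of $U^TXU$. We also use the bound [6, Theorem II.11]
$$\mathbb P(\|G\|>2\sqrt k+t)\le2e^{-t^2/4}\qquad(t>0).\tag{12}$$

*Proof of Theorem 3.2.* Fix $Y\in\mathcal Y$, and let $s$ be a median of $z_1^T\Lambda z_1$. One of the events $st_1>1+\delta+2\eta$ and $st_k<1-\delta-2\eta$ has probability at least $p/2$. By the independence in Lemma II.3,
$$\mathbb P(\|U^TYU\|>\delta+2\eta)\ge p/4 .$$
Put $h=\eta/(2\sqrt k+2\sqrt{\ln(32/p)})$. By (12), Lemma II.2 applies with $a=p/16$ and $b=1-3p/16$. For $\lambda=1$, the bracket in (11) is at least $(1-b)/2-a=p/32$. The right side of (11) is at most $8(\delta N/\eta)^2(1+k^{-1}\ln(32/p))$. The theorem follows because $256+1+16\le300$. ∎

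For large $k$, we need each random subspace to contribute on the order of $k^2$ to (11). Part (b) of the next lemma achieves this.

**Lemma II.4.** Consider a sequence with $\ell\to\infty$, $k\le M<N$ and $M\asymp N\asymp q/\delta^2$. Let $\eta\asymp\delta$ with $\eta\le\delta$ and $\delta+5\eta<1$. Fix $s>0$, and now let $t_1\ge\dots\ge t_k$ be the eigenvalues of $sT$. Suppose that one of the following holds, with a fixed $\gamma>0$ or $\rho>0$.

(a) $k=O(\ell)$, and each of the events $t_1>1+\delta+5\eta$ and $t_k<1-\delta-5\eta$ has probability at least $e^{-(1-\gamma)\ell}$.

(b) $\ell=O(k)$, and with probability tending to one at least $2\lceil\rho k\rceil$ of the $t_i$ lie on each side of the interval $[1-\delta-5\eta,\,1+\delta+5\eta]$.

Then eventually $m(N,k,L,\delta)>M$.

*Proof.* (a) Use the first event for scalings at least $s$, and the second for smaller scalings. This gives $p(\delta+2\eta)\ge e^{-(1-\gamma)\ell}$. Theorem 3.2 then needs only $O(\delta^{-4}\ell^3e^{(1-\gamma)\ell})=o(L)$ subspaces.

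(b) Here $k\to\infty$ and $M\eta^2\asymp k$. Put $r=\lceil\rho k\rceil$ and $h=\eta/(3\sqrt k)$, and fix $Y\in\mathcal Y$. Use Lemma II.3 with $\Lambda$ divided by $s$, so that its identity holds with the present $t_i$. By (10), $\|\Lambda\|\le C/\delta$ and $\|\Lambda\|_F^2\le CM$. Let $\mu=\operatorname{tr}\Lambda/M$. We show that each of the following three statements fails with probability at most $Ce^{-ck^2}$, uniformly in $Y$.

1) *We have $t_r\ge1+\delta+4\eta$ and $t_{k+1-r}\le1-\delta-4\eta$.*

The function $\varphi(U)=r^{-1}\sum_{i=r+1}^{2r}\sqrt{t_i}$ lies between $\sqrt{t_{2r}}$ and $\sqrt{t_r}$. Its median is thus at least $\sqrt{1+\delta+5\eta}$. By Mirsky's inequality for singular values, it is $\sqrt{sN/(Mr)}$-Lipschitz in the Frobenius norm. A 1-Lipschitz function of a uniform frame with $k<N$ deviates from its median by $t$ with probability at most $Ce^{-cNt^2}$ [24]. So the first inequality fails with probability at most $Ce^{-cMr\eta^2}$. The second is treated in the same way.

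2) *The averages of $z_i^T\Lambda z_i$ over the first $r$ and over the last $r$ indices are within $\eta$ of $\mu$.*

Each average has the law of $\operatorname{tr}(\Lambda\Pi)/r$, where $\Pi$ projects onto the range of an $M\times r$ standard Gaussian matrix $\Gamma$. We have $\mathbb E[\Gamma\Gamma^T\mid\Pi]=M\Pi$. By Jensen's inequality, the moment generating function of the average is therefore at most that of $\operatorname{tr}(\Gamma^T\Lambda\Gamma)/(Mr)$. The Chernoff bound for weighted sums of $\chi^2$ variables bounds the failure probability by
$$2\exp\Big(-cr\min\Big\{\frac{M^2\eta^2}{\|\Lambda\|_F^2},\frac{M\eta}{\|\Lambda\|}\Big\}\Big)\le2e^{-ck^2}.$$

3) *The averages of $hv_i^TGv_i$ over these two index sets lie in $[-\eta,\eta]$.*

Each average has law $N(0,2h^2/r)$, which gives failure probability at most $2e^{-9kr/4}$.

Suppose that all three statements hold. If $\mu\ge1$, the average of $v_i^T(U^TXU+hG)v_i$ over the first $r$ indices is at least
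$$(1+\delta+4\eta)(1-\eta)-\eta>1+\delta+\eta .$$
If $\mu<1$, the average over the last $r$ indices is at most
$$(1-\delta-4\eta)(1+\eta)+\eta<1-\delta-\eta .$$
In both cases $\|U^TYU+hG\|>\delta+\eta$.

For a fixed $c_1>0$, Lemma II.2 thus eventually applies with $b=e^{-c_1k^2}$ and $\lambda=c_1k^2$, and with $a=1/2$ by (12). The bracket in (11) is at least $c_1k^2/2-\ln2$, and the right side is $O(N^2)$. So $O(N^2/k^2)=O(\delta^{-4})=o(L)$ subspaces suffice. ∎

## APPENDIX III
## PROOF OF THEOREM 2.3

It is enough to prove the theorem along a subsequence of any given sequence. We may therefore assume that $\ell/k$ converges in $[0,\infty]$. Put
$$\sigma^2=\frac1M-\frac1N .$$
In the next two lemmas we assume that $\ell\to\infty$, $q=o(M)$ and $\limsup M/N<1$. In particular $\sigma^2\asymp1/M$.

**Lemma III.1.** The matrices $T$ and $G$ can be coupled so that $\|T-I-\sigma G\|=o(\sigma\sqrt q)$, uniformly outside an event of probability at most $e^{-2q}$.

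*Proof.* Let $n\gg q$. By Bartlett's decomposition, a $k\times k$ Wishart matrix with $n$ degrees of freedom is $R^TR$, where $R$ is upper triangular with independent entries. These are standard normal above the diagonal, and $R_{ii}$ has law $\chi_{n-i+1}$.

Write $R_{ii}$ as an increasing function of a standard normal variable $g_i$. Cramér's moderate deviation theorem gives
$$\ln\mathbb P\big(\pm(\chi_n^2-n)>x\sqrt{2n}\big)\sim-x^2/2\qquad(1\ll x\ll\sqrt n).$$
Also $k/\sqrt n=o(\sqrt q)$. Hence, for fixed $x\ne0$, the value of $R_{ii}$ at $g_i=x\sqrt q$ is $\sqrt n+x\sqrt{q/2}+o(\sqrt q)$, uniformly in $i$. By monotonicity this holds uniformly for bounded $x$.

Let $E$ be $R$ with its diagonal replaced by the $g_i/\sqrt2$. Then $E+E^T$ is a GOE matrix. A net argument gives $\|E\|\le C\sqrt q$ outside an event of probability $e^{-3q}$. Outside this event $R=\sqrt nI+E+o(\sqrt q)$, so
$$R^TR=nI+\sqrt n\,(E+E^T)+o(\sqrt{nq}).$$

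Apply this to independent Wishart matrices $W_1,W_2$ with $M$ and $N-M$ degrees of freedom. We obtain independent GOE matrices $G_1,G_2$. Let $W=W_1+W_2$. Representing $U$ as the polar factor of a Gaussian matrix gives
$$T=(W/N)^{-1/2}(W_1/M)(W/N)^{-1/2}.\tag{13}$$
Expanding to first order,
$$T-I=\Big(\frac1M-\frac1N\Big)\sqrt M\,G_1-\frac{\sqrt{N-M}}N\,G_2+o\big(\sqrt{q/M}\big).$$
The squares of the two coefficients sum to $\sigma^2$. ∎

**Lemma III.2.** Fix $\varepsilon\in(0,1)$. There are $\gamma,\rho>0$ such that eventually the following hold.

(i) $\mathbb E(\|T-I\|-(1+\varepsilon)\sigma u)_+\le\sigma u\,e^{-\ell-\gamma q}$.

(ii) If $\lim\ell/k>0$, each of the events $\lambda_{\max}(T)>1+(1-\varepsilon)\sigma u$ and $\lambda_{\min}(T)<1-(1-\varepsilon)\sigma u$ has probability at least $e^{-(1-\gamma)\ell}$.

(iii) If $\ell/k\to0$, then with probability tending to one at least $2\lceil\rho k\rceil$ eigenvalues of $T$ lie beyond each of these two thresholds.

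*Proof.* We first show that, for some $\gamma'>0$,
$$\mathbb P(\|G\|>(1+\varepsilon/2)u)\le e^{-\ell-\gamma'q},\tag{14}$$
and that, if $\lim\ell/k>0$,
$$\mathbb P(\lambda_{\max}(G)>(1-\varepsilon/2)u)\ge e^{-(1-\gamma')\ell}.\tag{15}$$

If $\ell/k$ tends to $0$ or $\infty$, then (5) gives $u\sim2\sqrt k+2\sqrt\ell$, and (14) follows from (12). If $\ell/k\to\infty$, then (15) follows from $u^2\sim4\ell$ and $\lambda_{\max}(G)\ge G_{11}$.

If $\ell/k$ has a finite positive limit, then $k\to\infty$. By [19, Theorem 6.2], for $x\ge2$,
$$\frac1k\ln\mathbb P(\lambda_{\max}(G)>x\sqrt k)\to-\frac12\int_2^x\sqrt{s^2-4}\,ds .$$
The integral is strictly increasing in $x$, so (4) gives both (14) and (15).

Assertion (ii) follows from (15), symmetry and Lemma III.1. Assertion (iii) follows from Wigner's semicircle law and Lemma III.1, since $u\sim2\sqrt k$ in that case. For $K\ge2$, the expectation in (i) is at most
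$$K\sigma u\;\mathbb P(\|T-I\|>(1+\varepsilon)\sigma u)+\mathbb E(\|T-I\|-K\sigma u)_+ .$$
The first term is controlled by (14) and Lemma III.1. Since $\sigma u\to0$ and $M\sigma^2u^2\asymp q$, the bound (7) makes the second term at most $\sigma ue^{-2q}$ for a large fixed $K$. ∎

*Proof of Theorem 2.3.* Put $M_0=(1/N+\delta^2/u^2)^{-1}$ and fix $\varepsilon\in(0,1)$.

*Upper bound.* If $N\le(1+\varepsilon)^2M_0$, use $m\le N$. Otherwise $M_0\asymp q/\delta^2$, with constants depending on $\varepsilon$. Take $M=\lceil(1+\varepsilon)M_0\rceil$. Then Lemma III.2 applies, and $\sigma u\le\delta/\sqrt{1+\varepsilon}$.

Choose $\varepsilon_1>0$ with $(1+\varepsilon_1)/\sqrt{1+\varepsilon}+3\varepsilon_1\le1$. For a fixed $K>1$, apply Theorem 3.1 with
$$\big((1+\varepsilon_1)\sigma u,\ K\delta,\ \varepsilon_1\delta,\ \varepsilon_1/K\big)$$
in place of $(\delta,\delta',\eta,\theta)$. The total error is at most $\delta$.

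By Lemma III.2(i), the middle term is $O(k^2\delta^{-4}e^{-\gamma q}/M)=o(M)$. By Lemma I.2, the last term is eventually at most $C_\varepsilon M_0/K^2$. Letting $K\to\infty$ gives $\limsup m/M_0\le(1+\varepsilon)^2$.

*Lower bound.* We may assume that $\delta^2N/u^2\to\nu\in[0,\infty]$.

Suppose that $0<\nu<\infty$. Take $M=\lfloor(1-\varepsilon)M_0\rfloor$, so that $M\asymp N\asymp q/\delta^2$ and $\sigma u\ge(1+\varepsilon/2)\delta$. With $\eta=\varepsilon\delta/25$ we have $\delta+5\eta\le(1-\varepsilon/5)\sigma u$. Part (ii) or (iii) of Lemma III.2 now verifies Lemma II.4 with $s=1$. Hence eventually $m>M$.

If $\nu=\infty$, decrease $N$ to $\lceil Ku^2/\delta^2\rceil$, apply the previous case, and let $K\to\infty$.

If $\nu=0$, we must show that $m\ge(1-o(1))N$. When $\delta^2N/k\to0$, this follows from Lemma II.1 and (8), since $16N^2/k^2=o(\delta^{-4})$. Otherwise, along a subsequence, $N\to\infty$, $k=o(\ell)$ and $\delta^2N=o(\ell)$. For fixed $K$ put
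$$z=\max\big\{\delta^2N,\sqrt{\min\{N,\ell\}}\big\},\qquad\delta_1=\sqrt{z/N},\qquad L_1=\lfloor\delta_1^{-4}e^{Kz}\rfloor .$$
Then $z\to\infty$, $z=o(\ell)$, $\delta\le\delta_1\to0$, and eventually $L_1\le L$. The parameters $(N,1,L_1,\delta_1)$ fall under the first case, with $\nu=1/(4K)$. So
$$m\ge m(N,1,L_1,\delta_1)\ge\frac{(1-o(1))N}{1+1/(4K)} .$$
Let $K\to\infty$. ∎

## APPENDIX IV
## PROOF OF THEOREM 2.4

*The definition of $M_*$.* Allow real $k,\ell\ge0$ with $k+\ell>0$. Put $n=M-k$ and substitute $Mx=ne^{2v}$. Then
$$MJ_{k/M}(x)=2\left|\int_0^ve^t\sqrt{n\,(n\sinh^2t-k)_+}\,dt\right|.$$
The integrand increases strictly with $n$ wherever it is positive. For $k>0$, the interval on which it vanishes shrinks strictly. Hence $x_+/x_-$ decreases strictly from $\infty$ to $1$ as $n$ runs through $(0,\infty)$. This ratio is jointly continuous in $(n,k,\ell)$ and is unchanged when the three are scaled together. So $M_*$ is well defined, continuous, and homogeneous of degree one in $(k,\ell)$.

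*Tail estimates.* Let $W_1$ be a $k\times k$ Wishart matrix with $M\to\infty$ degrees of freedom, where $k/M\to y\in[0,1)$. Then
$$\begin{aligned}
M^{-1}\ln\mathbb P(\lambda_{\max}(W_1/M)>x)&\to-J_y(x)&&\text{for }x>(1+\sqrt y)^2,\\
M^{-1}\ln\mathbb P(\lambda_{\min}(W_1/M)<x)&\to-J_y(x)&&\text{for }0<x<(1-\sqrt y)^2.
\end{aligned}\tag{16}$$
For $y>0$, this is the large deviation principle for the extreme eigenvalues of the Laguerre ensemble; see [20, Proposition 2.1] and [21]. For $y=0$, we have $J_0(x)=(x-1-\ln x)/2$. Then (16) follows from Cramér's theorem for $\chi_M^2$, because nets of any fixed mesh in the unit sphere of $\mathbb R^k$ have size $e^{o(M)}$.

Pass to a subsequence on which $k/q$ converges. Then $M_*/q$ converges to a limit larger than $\lim k/q$. Fix a small $\varepsilon>0$. Below, $x_\pm$ denote the limiting endpoints for the chosen $M$.

*Upper bound.* Let $M=\lceil(1+\varepsilon)M_*\rceil$. By strict monotonicity there is an $s>0$ with $1-\delta<sx_-$ and $sx_+<1+\delta$. Let $\Phi$ have independent $N(0,s/M)$ entries. By (16), it violates (1) on a given subspace with probability at most $e^{-\ell-\gamma q}$, for some $\gamma>0$. Since $L=\delta^{-4}e^\ell$ and $\delta$ is fixed, the union bound eventually gives $m\le M$.

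*Lower bound.* Let $M=\lfloor(1-\varepsilon)M_*\rfloor$, where $\varepsilon$ is so small that $\lim k/M<1$. There are fixed $s>0$ and $\eta\in(0,\delta]$ with
$$sx_+>1+\delta+6\eta,\qquad sx_-<1-\delta-6\eta .$$
Decrease the ambient dimension to $N=KM$, where $K$ is a large fixed integer. The Gaussian singular value bounds of [6] give $\|W/N-I\|\le C/\sqrt K$ in (13), outside an event of probability $e^{-2q}$. Outside this event, the ordered eigenvalues of $T$ and of $W_1/M$ agree up to factors $1+O(K^{-1/2})$.

If $\lim\ell/q>0$, apply (16) at points slightly inside $[x_-,x_+]$. For large $K$ this verifies hypothesis (a) of Lemma II.4. If $\ell/q\to0$, then $x_\pm=(1\pm\sqrt y)^2$, and the Marchenko–Pastur law verifies hypothesis (b). In both cases eventually $m>M$. ∎

## APPENDIX V
## PROOF OF THEOREM 2.5

The upper bound is (3). For the lower bound we use a theorem of Erdős and Hanani [25]: for fixed $\kappa\ge2$, the pairs of an $n$-element set can be covered by $(1+o(1))n^2/(\kappa(\kappa-1))$ subsets of size $\kappa$, as $n\to\infty$. A covering of a set restricts to a covering of any subset.

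Fix $\varepsilon\in(0,1)$ and work in dimension
$$N'=\min\big\{N,\lfloor(1-\varepsilon)\sqrt{Lk(k+1)}\rfloor\big\}.$$
By (8), it suffices to build a union that forces $\|Y\|_F^2=o(N')$. Passing to a subsequence, we may assume that $k$ is constant or tends to infinity.

*Constant $k$.* Identify $\mathbb R^{N'}$ with the zero-sum vectors in $\mathbb R^{N'+1}$. Let $\Pi$ be the orthogonal projection onto this space, and extend $Y$ by zero on its orthogonal complement. Eventually the pairs of coordinates can be covered by $L$ sets of size at most $k+1$. For each set, take the subspace of zero-sum vectors supported on it. Its dimension is at most $k$.

The union contains every $e_a-e_b$. So the numbers $\Delta_{ab}=(e_a-e_b)^TY(e_a-e_b)$ satisfy $|\Delta_{ab}|\le2\delta$. Since $Y=-\frac12\Pi\Delta\Pi$, we get
$$\|Y\|_F^2\le\delta^2(N'+1)^2=O(\delta^2\sqrt L)\,N'=o(N').$$

*$k\to\infty$.* Fix an integer $\kappa>1/\varepsilon$. Split the coordinates into $n\le(1-\varepsilon+o(1))\kappa\sqrt L$ groups of size at most $\lfloor k/\kappa\rfloor$. Since $(1-\varepsilon)^2\kappa/(\kappa-1)<1$, the pairs of groups can eventually be covered by $L$ families of at most $\kappa$ groups. Take the coordinate subspace of each family. By (9), $\|Y\|_F^2\le nN'\delta^2=o(N')$. ∎

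## APPENDIX VI
## PROOF OF THEOREM 2.6 AND COROLLARY 2.7

*Proof of Theorem 2.6.* The upper bound follows from (3) and Lemma I.2.

Let $N'=\lfloor\min\{N,k\sqrt L/4,k/(8\delta^2)\}\rfloor$. If $N'\ge k$, then Lemma II.1 and (8) in dimension $N'$ give $m\ge N'/2$. Otherwise use $m\ge k$. In both cases
$$m\ge c\min\{N,k\sqrt L,k/\delta^2\}.\tag{17}$$

Next let $n=\min\{N,\lfloor\log_{11}L\rfloor\}$. If $n\ge1$, take the lines through a $1/5$-net of the unit sphere of $\mathbb R^n$ with at most $11^n$ points. They force $\|Y\|\le5\delta/3<1$, so $m\ge n$. Together with $m\ge k$, this gives
$$m\ge c\min\{N,k+\ln L\}.\tag{18}$$

If the lower bound of the theorem failed, the ratio of its two sides would tend to zero along some sequence. Along a subsequence, one of three cases holds. If $\delta^4L$ is bounded, we contradict (17). If $\delta$ is bounded away from zero, we contradict (18). If $\delta\to0$ and $\delta^4L\to\infty$, we contradict Theorem 2.3 and (5). ∎

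*Proof of Corollary 2.7.* The set $\mathcal A-\mathcal A$ is a union of at most $L^2$ subspaces of dimension at most $\min\{2k,N\}$. So Theorem 2.6 gives the upper bound.

For the lower bound, let $N'=\lfloor\min\{N,kL,k/(4\delta^2)\}\rfloor\ge k$. Split $N'$ coordinates into $\lceil N'/k\rceil\le\min\{L,2N'/k\}$ groups of size at most $k$, and let $\mathcal A$ be the union of their spans. Then (8) and (9) give $\bar m\ge N'/2$. This settles the case $\delta^2L\le5$. The case $\delta\ge1/40$ follows from (18) and $\bar m\ge m$.

In the remaining case we use [11, Corollary 2.3]. For $2/\sqrt L\le\epsilon\le0.1$ and $d\le L$, it provides $L$ points in the unit ball of $\mathbb R^d$ whose squared distances cannot be preserved to additive error $\epsilon$ in dimension below $c\min\{d,\epsilon^{-2}\ln(2+\epsilon^2L)\}$. Take $\epsilon=4\delta$, $d=\min\{N,L\}$, and the lines through these points. Since $\delta^{-2}\ln(2+\delta^2L)\le L$ here, we obtain
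$$\bar m\ge c\min\{N,\delta^{-2}\ln(2+\delta^2L)\}.$$
Combine this with $\bar m\ge N'/2$. ∎
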